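# What the Spectrum of the Squared Kernel Measures: Kernel PCA versus Kernel k-Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

The localized risk bounds of Blanchard, Bousquet and Zwald for kernel PCA involve two spectra: that of the kernel $k$ and that of its pointwise square $k^2$. The tail of the first is the optimal reconstruction error. We ask what the tail of the second measures, and show that for normalized kernels it measures the optimal cost of kernel k-means.

The cost with $h$ centres is at least half the sum of the eigenvalues of $k^2$ beyond the $h$-th. With $h\,e^{O_\eta(\kappa)}$ centres it is at most that sum plus $\eta$, where $\kappa=\max(1,h\lambda_1)$ and $\lambda_1$ is the top eigenvalue of $k$. No eigengap, separation or bound on the dimension is assumed. Both constants, and the exponential dependence on $\kappa$, are optimal.

We deduce that if the entropies of the two spectra differ by $\Delta$, then for every $d$, k-means with $d\cdot\exp\exp(O((1+\Delta)/\eta))$ centres comes within $\eta$ of kernel PCA with $d$ components. The double exponential is necessary. For small $\Delta$, the data lie within mean squared distance $O(\Delta)$ of an orthonormal system, up to signs.

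## 1 Introduction

Kernel PCA and kernel k-means both compress a distribution in feature space, the first onto a subspace and the second onto a finite set. The optimal error of the first method is a tail sum of eigenvalues of the kernel integral operator $K_1$. The same sum bounds the error of the second from below, which is the spectral relaxation of k-means (Zha et al., 2001; Ding and He, 2004).

The relaxation can be very loose. The uniform distributions on an orthonormal basis of $\mathbb R^d$ and on the unit sphere have the same spectrum, yet the first needs $d$ centres and the second needs exponentially many.

In their analysis of kernel PCA, Blanchard, Bousquet, and Zwald (2007) work with a second operator $K_2$, whose kernel is $k^2(x,y)$. Their fast rates are governed by the sums $\sum_{j>h}\lambda_j(K_2)$, which enter through a Rademacher average. Later analyses, such as that of Reiß and Wahl (2020), are phrased in terms of the first spectrum, and the meaning of these sums seems not to have been examined. If $K_1$ has $d$ significant eigenvalues, then $K_2$ may have about $d$ of them or about $d^2$. Which distributions are in the first case?

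We prove that they are the distributions that can be quantized with about $d$ points.

- The tail sums of $K_2$ determine the k-means cost within a factor of two, up to an additive error and a dimension-free increase in the number of centres (Theorem 3.1). This gives confidence bounds for the cost that use only eigenvalues of Gram matrices.
- If the two spectral entropies differ by a bounded amount, k-means with $O(d)$ centres nearly matches kernel PCA with $d$ components, for every $d$ and every shape of spectrum (Theorem 4.1).
- If the entropies are nearly equal, the data concentrate near mutually orthogonal directions, whatever their number and weights (Theorem 4.3).

These are inverse theorems in the sense of additive combinatorics, with the passage from $k$ to $k^2$ in the role of the sumset. They concern the regime of large effective dimension. Their constants do not depend on that dimension, but in the first two results they are too large for numerical use.

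Section 2 sets up notation and links the two operators. Section 3 treats the tail sums of $K_2$, and Section 4 makes the comparison with kernel PCA. Section 5 discusses earlier work and open issues. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Framework and assumptions

Let $X$ have distribution $P$ on $\mathcal X$, and let $k(x,y)=\langle\varphi_x,\varphi_y\rangle$. We assume throughout:

**(A)** *The feature map $x\mapsto\varphi_x$ is measurable with values in a real separable Hilbert space $\mathcal H$, and $k(x,x)=1$ for all $x$.*

This covers the Gaussian kernel, and also any distribution on the unit sphere of $\mathcal H$. We write $\Pi_V$ for the orthogonal projector onto $V$, and $f\otimes g^*$ for the operator $u\mapsto\langle g,u\rangle f$. The letter $c$ denotes universal constants, whose value may change.

**Operators.** Put $C_x=\varphi_x\otimes\varphi_x^*$. These are unit vectors of the Hilbert-Schmidt space $\mathrm{HS}(\mathcal H)$, with $\langle C_x,C_y\rangle=k^2(x,y)$. Let
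$$C_1=\mathbb E[C_X],\qquad C_2=\mathbb E[C_X\otimes C_X^*].$$
They have the same nonzero eigenvalues as the integral operators $K_1,K_2$ on $L_2(P)$ with kernels $k,k^2$ (Blanchard et al., 2007, Lemma 2.4).

Denote the positive eigenvalues, in non-increasing order, and orthonormal eigenvectors by $(\lambda_i,\phi_i)$ for $C_1$ and $(\mu_j,A_j)$ for $C_2$. Both sequences of eigenvalues sum to one. After discarding a null set and shrinking $\mathcal H$, we may assume that $(\phi_i)$ is a basis of $\mathcal H$. The functions
$$\psi_i(x)=\lambda_i^{-1/2}\langle\varphi_x,\phi_i\rangle,\qquad \chi_j(x)=\mu_j^{-1/2}\langle C_x,A_j\rangle$$
form two orthonormal systems in $L_2(P)$, and
$$\mathbb E[\chi_j(X)C_X]=\sqrt{\mu_j}\,A_j. \tag{1}$$
In particular each $A_j$ is a self-adjoint operator on $\mathcal H$.

**Errors.** For integers $d,h\ge0$ and real $N\ge1$, set
$$T_1(d)=\sum_{i>d}\lambda_i,\qquad T_2(h)=\sum_{j>h}\mu_j,\qquad Q(N)=\inf_{\mathcal Z\subset\mathcal H,\ |\mathcal Z|\le N}\mathbb E\operatorname{dist}^2(\varphi_X,\mathcal Z).$$
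Thus $Q$ is the optimal k-means cost. By Fan's theorem, $T_1(d)$ is the least mean squared distance from $\varphi_X$ to a subspace of dimension at most $d$, and $T_2(h)$ is the analogous quantity for $C_X$.

### 2.2 Links between the two operators

**Lemma 2.1.** *We have $\sum_j\mu_jA_j^2=C_1$.*

*Proof.* The expansion $C_X=\sum_j\sqrt{\mu_j}\chi_j(X)A_j$ holds in mean square. Hence $\langle f,C_1f\rangle=\mathbb E\|C_Xf\|^2=\sum_j\mu_j\|A_jf\|^2$. □

When the entropies of both spectra are finite, we define the *entropy gap*
$$\Delta=\sum_j\mu_j\log\frac1{\mu_j}-\sum_i\lambda_i\log\frac1{\lambda_i}.$$
To use it, we couple the spectra in the manner of Nussbaum and Szkoła (2009). Let $(I,I',J)$ take the value $(i,i',j)$ with probability $\mu_j\langle\phi_i,A_j\phi_{i'}\rangle^2$. Then $J$ has law $(\mu_j)$, and by Lemma 2.1 both $I$ and $I'$ have law $(\lambda_i)$.

**Lemma 2.2.** *The variable $Z=\log(\lambda_I/\mu_J)$ satisfies $\mathbb EZ=\Delta\ge0$ and $\mathbb E|Z|\le1+\Delta$.*

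*Proof.* The marginals give $\mathbb EZ=\Delta$. By (1),
$$\mathbb E[\psi_i(X)\chi_j(X)\varphi_X]=\sqrt{\mu_j/\lambda_i}\;A_j\phi_i. \tag{2}$$
Bessel's inequality for the system $(\psi_i)$ then yields
$$\mathbb Ee^{-Z}=\sum_j\mu_j\sum_i\big\|\mathbb E[\psi_i(X)\chi_j(X)\varphi_X]\big\|^2\le\sum_j\mu_j\,\mathbb E\chi_j^2(X)=1.$$
So $\Delta\ge0$ by Jensen's inequality. Finally, $|z|\le z+e^{-z}$ for all real $z$. □

## 3 General Results on Eigenvalues of the Squared Kernel

### 3.1 Two-sided bound

**Theorem 3.1.** *Assume* **(A)**. *Let $h\ge1$ be an integer, $\eta\in(0,1)$ and $\kappa=\max(1,h\lambda_1)$. Then*
$$Q(h)\ \ge\ 1-\sqrt{1-T_2(h)}\ \ge\ \tfrac12T_2(h), \tag{3}$$
$$Q\big(h\exp(c\,\kappa\,\eta^{-29})\big)\ \le\ T_2(h)+\eta. \tag{4}$$
*The centres in (4) can be taken in a union of at most $c\,h\,\eta^{-4}$ subspaces, each of dimension at most $\exp\big(c\,\eta^{-8}\log^2(2\kappa/\eta)\big)$.*

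*Proof of (3).* Given at most $h$ centres $z$, choose unit vectors $\hat z$ with $z\in\mathbb R\hat z$. Then $\|\varphi_x-z\|^2\ge1-\langle\varphi_x,\hat z\rangle^2$. Projecting $C_X$ onto the span of the operators $\hat z\otimes\hat z^*$ gives
$$1-T_2(h)\ge\mathbb E\max_z\langle\varphi_X,\hat z\rangle^4\ge\Big(\mathbb E\max_z\langle\varphi_X,\hat z\rangle^2\Big)^2.$$
The two inequalities together give (3). □

Inequality (4) is proved in Appendix A.1. We project $C_x$ onto the leading eigenspace of $C_2$ and regard the result $w_x$ as an operator on $\mathcal H$. The dominant eigenspace of $w_x$ contains a good centre for $\varphi_x$. The difficulty is to select these centres so that few of them are needed overall. We do so by splitting the eigenspace into nearly orthogonal pieces, each close to one of $O_\eta(h)$ fixed subspaces.

**Comments.** The trace formula gives $1/\lambda_1\le\operatorname{rank}K_1$, and we regard $1/\lambda_1$ as an effective dimension. Consider any family of kernels and distributions. By (3) and (4), the following two properties are equivalent, with constants uniform over the family:

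- for every $\eta>0$, k-means reaches cost $\eta$ with $O_\eta(1/\lambda_1)$ centres;
- for every $\eta>0$, the first $O_\eta(1/\lambda_1)$ eigenvalues of $K_2$ sum to at least $1-\eta$.

The proof of (3) also applies to $k^\nu$ for any integer $\nu\geq 1$, and bounds its tail sum at index $N$ by $\nu Q(N)$. Through (4), the spectra of $k$ and $k^2$ therefore control the spectra of all powers of $k$.

### 3.2 Optimality

We use one example several times. Take $s$ mutually orthogonal subspaces of dimension $q$, and a unit vector $e_0$ orthogonal to all of them. Under the model $\mathcal M(t,s,q)$, we have $\varphi_X=e_0$ with probability $1-t$. Otherwise $\varphi_X$ is uniform on the unit sphere of one of the subspaces, chosen uniformly.

A unit vector $\hat z$ can satisfy $\langle\varphi,\hat z\rangle^2>1/2$ on at most one of these spheres. On that sphere it does so on a set of measure at most $2e^{-q/4}$ (Ball, 1997, Lemma 2.2). A union bound gives
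$$Q(N)\ge t/4\qquad\text{for }1\le N\le s\,e^{q/4}/4. \tag{5}$$

**Proposition 3.2.** *(i) For all integers $q,s\ge1$ and $h=sq^2$, there is a distribution with $\kappa=q$, $T_2(h)=0$, and $Q(N)\ge1/4$ for $1\le N\le h\,e^{\kappa/4}/(4\kappa^2)$.*

*(ii) Fix $h\ge1$ and $t\in(0,1)$. There is a sequence of distributions with $\kappa=1$, $T_2(h)\to t$ and $\liminf Q(N)\ge t$ for every $N$. There is another with $\kappa=1$, $T_2(h)\to2t-t^2$ and $Q(h)\le t$.*

So the exponent in (4) must be linear in $\kappa$, and neither function of $T_2(h)$ in the theorem can be improved at any value.

*Proof.* For (i), take $\mathcal M(1,s,q)$. It has $\lambda_1=1/(sq)$ and $\operatorname{rank}C_2\le sq^2$, and (5) applies.

For (ii), let $e_1,\dots,e_h,e_1',\dots,e_s'$ be orthonormal, with $s\ge h$ tending to infinity. Let $a,b$ be uniform indices and $\sigma$ a uniform sign, all independent.

In the first sequence, $\varphi_X$ equals $e_a$ with probability $1-t$ and $e_b'$ otherwise. Then $K_2=K_1$, $T_2(h)=t$ for large $s$, and $Q(N)\ge T_1(N)\ge t(1-N/s)$ for integer $N$.

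In the second, $\varphi_X=\sqrt{1-t}\,e_a+\sqrt t\,\sigma e_b'$. The centres $\sqrt{1-t}\,e_a$ give $Q(h)\le t$, so $T_2(h)\le2t-t^2$ by (3). The noncentered covariance of $C_X-(1-t)e_a\otimes e_a^*$ has operator norm $O(1/s)$. Hence $1-T_2(h)\le\big(1-t+O(\sqrt{h/s})\big)^2$. □

### 3.3 Empirical bound

For an i.i.d. sample of size $n$, let $K_{1,n}=(k(X_i,X_j)/n)$ and $K_{2,n}=(k^2(X_i,X_j)/n)$.

**Corollary 3.3.** *Assume* **(A)**, *and fix $h\ge1$ and $\xi>0$. Put $\widehat T=\sum_{j>h}\lambda_j(K_{2,n})$ and $\widehat\kappa=1+2h\big(\lambda_1(K_{1,n})+\xi/n\big)$. With probability at least $1-4e^{-\xi}$, for all $\eta\in(0,1)$,*
$$2Q(h)\ge\widehat T-\sqrt{\frac{\xi}{2n}},\qquad Q\big(h\exp(c\,\widehat\kappa\,\eta^{-29})\big)\le\widehat T+\eta+2\sqrt{\frac hn}+3\sqrt{\frac\xi{2n}}.$$

*Proof.* Apply to the kernel $k^2$ the bound of Shawe-Taylor et al. (2005), in the form of Theorem 3.2 of Blanchard et al. (2007). With probability at least $1-3e^{-\xi}$,
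$$-\sqrt{\xi/(2n)}\le T_2(h)-\widehat T\le2\sqrt{h/n}+3\sqrt{\xi/(2n)}.$$
The variable $\langle\varphi_X,\phi_1\rangle^2\in[0,1]$ has mean $\lambda_1$. By Chernoff's bound, with probability at least $1-e^{-\xi}$,
$$\lambda_1(K_{1,n})\ge\lambda_1-\sqrt{2\lambda_1\xi/n}\ge\lambda_1/2-\xi/n.$$
On this event $\kappa\le\widehat\kappa$, and Theorem 3.1 concludes. □

## 4 Application to Kernel PCA

Theorem 3.1 is informative when $h$ is comparable to $1/\lambda_1$. This excludes, for instance, many clusters of very unequal weights. The entropy gap removes that restriction.

For a mixture of distributions carried by mutually orthogonal subspaces, $C_1$ and $C_2$ are both block diagonal. The entropy of the weights cancels, so $\Delta$ is the weighted average of the gaps of the components. In particular,
$$\Delta\le t\log q\qquad\text{under }\mathcal M(t,s,q). \tag{6}$$
In this section we assume **(A)** and that both entropies are finite.

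### 4.1 Bounded entropy gap

**Theorem 4.1.** *For every integer $d\ge1$ and every $\eta\in(0,1)$,*
$$Q\Big(d\cdot\exp\exp\frac{c\,(1+\Delta)}{\eta}\Big)\le T_1(d)+\eta.$$

*Proof.* Put $\varepsilon=\eta/9$ and $R=(1+\Delta)/\varepsilon$. We cut both spectra into bands and apply (4) within each band.

**Step 1: choice of the bands.** Partition $(0,\infty)$ into bands $(\Lambda_be^{-R},\Lambda_b]$, $b\in\mathbb Z$, using a uniformly shifted grid on the logarithmic scale. By Lemma 2.2, the grid separates $\lambda_I$ from $\mu_J$ with probability at most $\mathbb E|Z|/R\le\varepsilon$. The same holds for $\lambda_{I'}$. Fix a shift for which all three share a band with probability at least $1-2\varepsilon$.

Let $\Pi_b$ be the spectral projector of $C_1$ for band $b$, and $p_b=\operatorname{tr}\Pi_bC_1$. Let $h_b$ and $q_b$ be the number and the sum of the $\mu_j$ in band $b$, so that
$$h_b\Lambda_b\le e^Rq_b. \tag{7}$$
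Let $W_b$ be the span of the operators $\Pi_bA_j\Pi_b$ with $\mu_j$ in band $b$. These spaces are mutually orthogonal, $\dim W_b\le h_b$, and
$$\mathbb E\operatorname{dist}^2\Big(C_X,\bigoplus_bW_b\Big)\le\sum_b\ \sum_{\mu_j\text{ in band }b}\mu_j\big(1-\|\Pi_bA_j\Pi_b\|_{\mathrm{HS}}^2\big)\le2\varepsilon. \tag{8}$$
Indeed, the middle term is the probability that $\lambda_I,\lambda_{I'},\mu_J$ do not share a band.

**Step 2: assigning a band to each point.** Given $X$, draw $\beta=b$ with probability $t_b=\|\Pi_b\varphi_X\|^2$, and put $\widetilde\varphi=\Pi_\beta\varphi_X/\sqrt{t_\beta}$. Then (8) reads
$$\mathbb E\Big[t_\beta\,\big\|\Pi_{W_\beta}(\widetilde\varphi\otimes\widetilde\varphi^*)\big\|_{\mathrm{HS}}^2\Big]\ge1-2\varepsilon.$$
Both factors lie in $[0,1]$. Write $T_2^{(b)}$ for the tail sums associated with the law of $\widetilde\varphi$ given $\beta=b$. We obtain
$$\mathbb E[1-t_\beta]\le2\varepsilon,\qquad\sum_bp_b\,T_2^{(b)}(h_b)\le2\varepsilon. \tag{9}$$
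Given $\beta=b$, the noncentered covariance of $\widetilde\varphi$ is $\Pi_bC_1/p_b$, whose norm is at most $\Lambda_b/p_b$.

**Step 3: the centres.** Keep band $b$ if $\Lambda_b\ge\varepsilon/d$ and $0<q_b\le p_b/\varepsilon$. For such a band, (7) shows that (4) applies to the conditional law with $h=h_b$ and $\kappa\le e^R/\varepsilon$. It provides at most $h_b\exp(c\,e^R\varepsilon^{-30})$ centres of conditional cost at most $T_2^{(b)}(h_b)+\varepsilon$. By projection we may take them in the unit ball of the range of $\Pi_b$. For all other bands we use the centre $0$.

The bands with $q_b>p_b/\varepsilon$ have total probability at most $\varepsilon$. Those with $\Lambda_b<\varepsilon/d$ have total probability at most $T_1(d)+\varepsilon$. If $q_b=0$, the cost is $1=T_2^{(b)}(h_b)$. By (9), the total cost for $\widetilde\varphi$ is at most $T_1(d)+5\varepsilon$.

For a centre $z$ used in band $\beta$,
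$$\|\varphi_X-z\|^2-\|\widetilde\varphi-z\|^2=2(1-\sqrt{t_\beta})\langle\widetilde\varphi,z\rangle\le2(1-t_\beta).$$
The cost for $\varphi_X$ is therefore at most $T_1(d)+9\varepsilon$. By (7), the kept bands satisfy $\sum_bh_b\le d\,e^R/\varepsilon$. Since $1/\varepsilon\le R$, the number of centres is at most $d\exp\exp(cR)$. □

**Proposition 4.2.** *Let $\Delta_0\ge1$ and $0<\eta\le1/30$. For arbitrarily large $d$, there is a distribution with $\Delta\le\Delta_0$, $T_1(d)=0$ and*
$$Q\Big(d\cdot\exp\exp\frac{\Delta_0}{10\eta}\Big)>\eta.$$

*Proof.* Put $y=\Delta_0/(10\eta)\ge3$ and $q=\lfloor e^{2y}\rfloor$. Take $\mathcal M(5\eta,s,q)$ and $d=sq+1$. By (6), $\Delta\le\Delta_0$. By (5), $Q(N)>\eta$ for $N\le d\,e^{q/4}/(8q)$. Finally, $q/4-\log(8q)\ge e^y$ for $y\ge3$. □

### 4.2 Small entropy gap

When $\Delta$ is small, we can identify the structure of the data and essentially remove the increase in the number of centres.

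**Theorem 4.3.** *In some Hilbert space containing $\mathcal H$, there is a finite or countable orthonormal system $(e_a)$ such that*
$$\mathbb E\operatorname{dist}^2\big(\varphi_X,\{0\}\cup\{\pm e_a\}_a\big)\le100\,\Delta. \tag{10}$$
*Moreover, $\sqrt{Q(2d+1)}\le\sqrt{T_1(d)}+20\sqrt\Delta$ for every $d\geq 1$.*

The proof is in Appendix A.2.

**Comments.** The linear dependence on $\Delta$ in (10) is optimal. If $u$ is uniform on a unit circle, every orthonormal system satisfies $\mathbb E\sum_a\langle u,e_a\rangle^4\le3/4$, and so $\mathbb E\max_a\langle u,e_a\rangle^2\le\sqrt3/2$. Under $\mathcal M(t,1,2)$, the left side of (10) is thus at least $t/8$, while $\Delta\le t\log2$.

## 5 Conclusion and Discussion

**Comparison with Previous Work.** The spectral relaxation of k-means is one-sided. Recovery guarantees for kernel clustering, such as those of Schiebinger, Wainwright, and Yu (2015) and Cohen-Steiner and de Vitis (2019), start from a mixture model. The higher-order Cheeger inequalities of Lee, Oveis Gharan, and Trevisan (2014) do derive clusters from eigenvalues, but they concern graph conductance, and their constants grow with the number of clusters. We know of no earlier upper bound on the k-means cost that uses eigenvalues alone and needs only linearly many centres for general kernels and distributions.

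For finite $\mathcal X$, the range of $K_2$ is the Schur square of the range of $K_1$. Mirandola and Zémor (2015) proved analogues of Kneser's and Vosper's theorems for such squares. Their structural conclusions concern exact ranks whose ratio is below two. Theorem 3.1 allows approximate ranks and any ratio, and its conclusion is metric.

For a translation-invariant kernel on a compact abelian group with Haar measure, $(\mu_j)$ is the convolution square of $(\lambda_i)$. In that case $e^\Delta$ is the entropic doubling constant of Tao (2010). Theorems 4.1 and 4.3 are counterparts of Tao's inverse theorem and of Proposition 1.3 of Green, Manners, and Tao (2023). Ours require no group, and we do not claim to recover their algebraic conclusions.

The entropy of a kernel spectrum was studied by Bach (2023). The gap $\Delta$, for an ensemble of pure quantum states, was proposed as a measure of non-classicality by Horodecki et al. (2006). For real states, Theorem 4.3 shows that it controls the distance to an orthogonal ensemble in every dimension. In that language, inequality (15) below bounds the fidelity of the square-root measurement (see Fuchs and Sasaki, 2003). It is an instance of the monotonicity of quantum Rényi entropies (Müller-Lennert et al., 2013), and we give a direct proof.

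The idea of reading eigenvectors of a fourth-order moment operator as matrices comes from source separation (Cardoso and Souloumiac, 1993).

**Open issues.** The power $\eta^{-29}$ in (4) has not been optimized, and we do not know the correct one. The subspaces in Theorem 3.1 have dimension quasi-polynomial in $\kappa$; a polynomial bound would be an analogue of the polynomial Freiman–Ruzsa theorem. We also have no confidence bound for $\Delta$ as simple as Corollary 3.3.

## A Additional proofs

### A.1 Proofs for section 3

We prove (4) and the last assertion of Theorem 3.1. Put
$$\varepsilon=\frac\eta{22},\qquad\Gamma=\frac\kappa\varepsilon,\qquad r=\Big\lceil\frac4{\varepsilon^2}\Big\rceil,\qquad m=\Big\lceil\frac{16h}{\varepsilon^4}\Big\rceil,\qquad\theta=\frac{\varepsilon^2}{4\sqrt{r\Gamma}},\qquad\zeta=\frac{\varepsilon^3\theta^2}{3r^3}.$$
The numbers $1/\varepsilon$, $r$, $1/\theta$ and $1/\zeta$ are all at most $\Gamma^c$, and $m\lambda_1\le17\Gamma^4$.

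Let $\mathcal J=\{j\le h:\mu_j\ge\varepsilon/h\}$. Let $W$ be the span of $(A_j)_{j\in\mathcal J}$, and $\mathcal B$ its unit ball for the Hilbert-Schmidt norm. By Lemma 2.1,
$$\sum_{j\in\mathcal J}A_j^2\preceq\frac h\varepsilon C_1\preceq\Gamma\,\mathrm{Id}. \tag{11}$$
Put $w_x=\Pi_WC_x\in\mathcal B$ and $a_x=\|w_x\|_{\mathrm{HS}}^2=\langle\varphi_x,w_x\varphi_x\rangle$. Then
$$\mathbb E\,a_X=\sum_{j\in\mathcal J}\mu_j\ge1-T_2(h)-\varepsilon. \tag{12}$$

At most $r$ eigenvalues of $w_x$ exceed $\varepsilon/2$ in modulus. Cut $(\varepsilon/2,\varepsilon)$ into $r+1$ open intervals of length $2\delta$, where $\delta=\varepsilon/(4r+4)$. One of them contains the modulus of no eigenvalue. Let $\tau_x$ be the midpoint of the first such interval, and let $F_x$ be spanned by the eigenvectors whose eigenvalues exceed $\tau_x$ in modulus. Then $F_x$ is invariant under $w_x$, $\dim F_x\le r$, and
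$$\|w_xf\|\ge\tfrac\varepsilon2\|f\|\ \text{ on }F_x,\qquad\|w_xf\|\le\varepsilon\|f\|\ \text{ on }F_x^\perp. \tag{13}$$
The spaces $F_x$, and the spaces $E_y$ below, are spectral subspaces and depend measurably on $x$ and $y$.

The first lemma attaches to each point $y$ a subspace that serves for all $x$ at once.

**Lemma A.1.** *There are subspaces $E_y$, $y\in\mathcal X$, of dimension at most $D_0=\exp(c\,\varepsilon^{-6}\log^2\Gamma)$, such that for all $x,y$ the vectors $\Pi_{F_x}\varphi_y$ and $w_x\Pi_{F_x}\varphi_y$ are within distance $2\zeta$ of $E_y$.*

*Proof.* Let $\ell=\lceil2\delta^{-2}\log(2/\zeta)\rceil\le c\,\varepsilon^{-6}\log\Gamma$. For a positive trace-class operator $B$, put $\mathcal T(B)=\sum_{j\in\mathcal J}A_jBA_j$. By (11), $\operatorname{tr}\mathcal T(B)\le\Gamma\operatorname{tr}B$. By the Cauchy-Schwarz inequality, $wBw\preceq\mathcal T(B)$ for every $w\in\mathcal B$.

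The operator $B_y=\sum_{i=0}^{\ell+1}\mathcal T^i(C_y)$ has trace at most $2\Gamma^{\ell+1}$. Let $E_y$ be spanned by its eigenvectors with eigenvalue above $4^{-\ell}\zeta^2$. Then $\dim E_y\le2\Gamma^{\ell+1}4^\ell\zeta^{-2}\le D_0$. For $w\in\mathcal B$ and $0\le i\le\ell+1$ we have $w^iC_yw^i\preceq B_y$, and hence
$$\operatorname{dist}(w^i\varphi_y,E_y)\le2^{-\ell}\zeta. \tag{14}$$

Now fix $x$ and consider the polynomial
$$p(t)=\sum_{i:\ |2i/\ell-1|>\tau_x}\binom\ell i\Big(\frac{1+t}2\Big)^i\Big(\frac{1-t}2\Big)^{\ell-i}.$$
For $t\in[-1,1]$, it is the probability that the average of $\ell$ independent signs of mean $t$ exceeds $\tau_x$ in modulus. Every $t$ in the spectrum of $w_x$ satisfies $\big||t|-\tau_x\big|\ge\delta$. Hoeffding's inequality therefore gives
$$\|p(w_x)-\Pi_{F_x}\|_{op}\le2e^{-\ell\delta^2/2}\le\zeta.$$
The moduli of the coefficients of $p$ sum to at most $2^\ell$. By (14), both $p(w_x)\varphi_y$ and $w_xp(w_x)\varphi_y$ are within $\zeta$ of $E_y$. Since $\|w_x\|_{op}\le1$, the lemma follows. □

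**Landmarks.** Draw $Y_1,\dots,Y_m$ independently from $P$. For $l\ne l'$, put an arrow $l\to l'$ when $\|\Pi_{E_{Y_l}}\varphi_{Y_{l'}}\|\ge\zeta$. Call $l$ *crowded* if the number of arrows leaving it exceeds
$$L=\frac{(17\Gamma^4)^2\,rD_0}{\varepsilon\theta^2\zeta^2}.$$
Delete the crowded vertices. For each remaining $l$, let $U_l$ be the sum of the spaces $E_{Y_{l'}}$ over all $l'$ reachable from $l$ in fewer than $r$ steps in the remaining graph, including $l$ itself. Then
$$\dim U_l\le D:=D_0L^r\le\exp(c\,\varepsilon^{-8}\log^2\Gamma).$$

Given $x$, write $u_l=\Pi_{F_x}\varphi_{Y_l}$. Call $x$ *good* if:

(a) every unit vector $f\in F_x$ satisfies $\max_l|\langle u_l,f\rangle|\ge\theta$;

(b) no $l$ with $\|u_l\|\ge\theta$ is crowded.

**Lemma A.2.** *The landmarks can be chosen so that $P(X\text{ is good})\ge1-3\varepsilon$.*

*Proof.* By Fubini's theorem, it suffices to show that each fixed $x$ is good with probability at least $1-3\varepsilon$. We use repeatedly that $\mathbb E\|\Pi_V\varphi_Y\|^2\le\lambda_1\dim V$ for a fixed subspace $V$.

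By (1), $w_x=\mathbb E[g(Y)C_Y]$ with $g=\sum_{j\in\mathcal J}\mu_j^{-1/2}\langle C_x,A_j\rangle\chi_j$, and $\mathbb Eg^2(Y)\le h/\varepsilon$. Let $\widehat w=\frac1m\sum_lg(Y_l)C_{Y_l}$. Then
$$\mathbb E\|\widehat w-w_x\|_{\mathrm{HS}}^2\le\frac h{\varepsilon m},\qquad\mathbb E\,\frac1m\sum_l|g(Y_l)|\,\|u_l\|\le\sqrt{\frac h\varepsilon\,r\lambda_1}\le\sqrt{r\Gamma}.$$
By Markov's inequality, with probability at least $1-2\varepsilon$ we have both $\|\widehat w-w_x\|_{\mathrm{HS}}\le\varepsilon/4$ and $\frac1m\sum_l|g(Y_l)|\|u_l\|\le\sqrt{r\Gamma}/\varepsilon$. On this event, (13) gives for every unit $f\in F_x$
$$\frac\varepsilon4\le\|\Pi_{F_x}\widehat wf\|=\Big\|\frac1m\sum_lg(Y_l)\langle u_l,f\rangle u_l\Big\|\le\frac{\sqrt{r\Gamma}}\varepsilon\max_l|\langle u_l,f\rangle|.$$
This is (a).

Given $Y_l$, the expected number of arrows leaving $l$ is at most $mD_0\lambda_1/\zeta^2$. The event $\|u_l\|\ge\theta$ depends only on $Y_l$. So (b) fails with probability at most
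$$m\cdot\frac{r\lambda_1}{\theta^2}\cdot\frac{mD_0\lambda_1}{\zeta^2L}\le\varepsilon.\qquad\square$$

Fix such landmarks. The next lemma selects the direction of the centre.

**Lemma A.3.** *Let $x$ be good, with $a_x\ge3\varepsilon$. There are an index $l$ and a unit vector $f\in F_x$ such that $f$ and $w_xf$ are within $\varepsilon^2$ of $U_l$, and*
$$\langle\varphi_x,w_xf\rangle^2\ge(a_x-2\varepsilon)\|w_xf\|^2.$$

*Proof.* Write $w,a,F$ for $w_x,a_x,F_x$, and put $v=\Pi_Fw\varphi_x$. Since $\|w\varphi_x\|\ge a$, (13) gives $a^2-\varepsilon^2\le\|v\|^2\le1$. In particular $F\neq\{0\}$.

**Step 1: expanding $v$ over few landmarks.** Consider the vectors $u_l$ with $\|u_l\|\ge\theta$. By (a), their symmetric convex hull contains the ball of radius $\theta$ of $F$. Choose among them a basis $(u_l)_{l\in S}$ of $F$ of maximal volume. By Cramer's rule, each of the vectors considered has coordinates in $[-1,1]$ in this basis. Hence
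$$v=\sum_{l\in S}b_lu_l,\qquad|b_l|\le1/\theta,\qquad|S|\le r.$$
By (b), no index in $S$ is crowded.

**Step 2: splitting $v$.** Join distinct $l,l'\in S$ when $|\langle u_l,u_{l'}\rangle|\ge3\zeta$. By Lemma A.1,
$$|\langle u_l,u_{l'}\rangle|=|\langle u_l,\varphi_{Y_{l'}}\rangle|\le\|\Pi_{E_{Y_l}}\varphi_{Y_{l'}}\|+2\zeta,$$
so joined indices carry arrows in both directions.

Let $S_t$ be the connected components, and put $v_t=\sum_{l\in S_t}b_lu_l\in F$. By Lemma A.1 again, both $v_t$ and $wv_t$ are within $2\zeta r/\theta$ of $U_l$, for any $l\in S_t$. The pieces are nearly orthogonal:
$$\omega:=\sum_t\sum_{s\ne t}|\langle v_s,v_t\rangle|\le3\zeta r^2/\theta^2=\varepsilon^3/r.$$
Call $t$ *large* if $\|v_t\|^2\ge\varepsilon^2/r$, and in that case put $f_t=v_t/\|v_t\|$. For large $t$ and $l\in S_t$, the vectors $f_t$ and $wf_t$ are within $2\zeta r^{3/2}/(\theta\varepsilon)\le\varepsilon^2$ of $U_l$.

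**Step 3: selecting a piece.** Since $v_t\in F$, we have $\langle\varphi_x,wf_t\rangle=\langle v,f_t\rangle$. Moreover,
$$\langle v,f_t\rangle^2\ge2\langle v,v_t\rangle-\|v_t\|^2\ge\|v_t\|^2-2\sum_{s\ne t}|\langle v_s,v_t\rangle|.$$
We also have $\sum_t\|v_t\|^2\ge\|v\|^2-\omega$, and the pieces that are not large contribute at most $\varepsilon^2$ to this sum. Therefore
$$\sum_{t\text{ large}}\langle\varphi_x,wf_t\rangle^2\ge\|v\|^2-\varepsilon^2-3\omega\ge a^2-3\varepsilon^2\ge a(a-\varepsilon)>0.$$
On the other hand, the Gram matrix of the $f_t$ has norm at most $1+\omega r/\varepsilon^2\le1+\varepsilon$. So
$$\sum_{t\text{ large}}\|wf_t\|^2\le(1+\varepsilon)\|w\|_{\mathrm{HS}}^2=(1+\varepsilon)a.$$
For some large $t$, the ratio $\langle\varphi_x,wf_t\rangle^2/\|wf_t\|^2$ is thus at least $(a-\varepsilon)/(1+\varepsilon)\ge a-2\varepsilon$. □

**Proof of (4).** For a subspace $U$, define
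$$\mathcal S(U)=\{\Pi_Uw\Pi_Uf:\ w\in\mathcal B,\ \|f\|\le1\}.$$
By Corollary B.3, $\mathcal S(U_l)$ has an $\varepsilon^2$-net $\mathcal N_l\subset U_l$ with
$$\log|\mathcal N_l|\le c\,\varepsilon^{-4}(\Gamma+\log^3D)\le c\,\varepsilon^{-28}\Gamma=c\,\kappa\,\varepsilon^{-29},$$
where we used $\log^6\Gamma\le c\Gamma$. Take
$$\mathcal Z=\{0\}\cup\bigcup_l\tfrac2\varepsilon\,\mathcal N_l.$$
Its cardinality, and the number and dimensions of the $U_l$, are as announced. It remains to bound its cost.

Let $x$ be good with $a_x\ge3\varepsilon$, and take $l,f$ from Lemma A.3. Let $z$ be the projection of $\varphi_x$ onto the line spanned by $w_xf$. Then $\|\varphi_x-z\|^2\le1-a_x+2\varepsilon\le1$. By (13), $z=\alpha w_xf$ with $|\alpha|\le2/\varepsilon$.

Since $\|w_xf-\Pi_{U_l}w_x\Pi_{U_l}f\|\le2\varepsilon^2$, the point $z$ is within $4\varepsilon$ of $\frac2\varepsilon\mathcal S(U_l)$, and so within $6\varepsilon$ of $\mathcal Z$. Hence
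$$\operatorname{dist}^2(\varphi_x,\mathcal Z)\le1-a_x+2\varepsilon+12\varepsilon+36\varepsilon^2\le1-a_x+18\varepsilon.$$
If $a_x<3\varepsilon$, the centre $0$ gives the same bound. Points that are not good cost at most $1$ and have probability at most $3\varepsilon$. With (12), we conclude that
$$\mathbb E\operatorname{dist}^2(\varphi_X,\mathcal Z)\le T_2(h)+22\varepsilon=T_2(h)+\eta.\qquad\square$$

### A.2 Proofs for section 4

**Proof of Theorem 4.3.** Embed $\mathcal H$ isometrically in $L_2(P)$ by $\phi_i\mapsto\psi_i$. The image of $\varphi_x$ is the unit vector $s_x=\sum_i\sqrt{\lambda_i}\psi_i(x)\psi_i$.

For unit vectors $f,g$, the sine of their angle equals $\|f\otimes f^*-g\otimes g^*\|_{\mathrm{HS}}/\sqrt2$, so it satisfies the triangle inequality. Put
$$\rho(x,y)=\sqrt{1-k^2(x,y)},\qquad\gamma(x)=\Big(\int s_x(y)^2\rho(x,y)^2\,dP(y)\Big)^{1/2}.$$

**Step 1: $s_x$ is concentrated near $x$.** In $L_2(P\otimes P)$, take the inner product of $s_x(y)k(x,y)$ with the unit vector $\sum_j\sqrt{\mu_j}\chi_j(x)\chi_j(y)$. By (2) it equals
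$$\sum_{i,j}\sqrt{\lambda_i\mu_j}\,\big\|\mathbb E[\psi_i(X)\chi_j(X)\varphi_X]\big\|^2=\mathbb Ee^{-Z/2}\ge e^{-\Delta/2}.$$
The Cauchy-Schwarz inequality gives
$$\iint s_x(y)^2k^2(x,y)\,dP(x)\,dP(y)\ge e^{-\Delta}. \tag{15}$$
Thus $\mathbb E\gamma^2(X)\le1-e^{-\Delta}\le\Delta$.

**Step 2: forming the clusters.** For all $x,x'$,
$$|k(x,x')|\,\rho(x,x')\le\int|s_x(y)s_{x'}(y)|\big(\rho(x,y)+\rho(y,x')\big)\,dP(y)\le\gamma(x)+\gamma(x').$$
Let $G=\{\gamma\le1/10\}$. Since $k^2+\rho^2=1$, two points of $G$ satisfy either $\rho(x,x')\ge1/\sqrt2$, or
$$\rho(x,x')\le\sqrt2\big(\gamma(x)+\gamma(x')\big)\le\sqrt2/5. \tag{16}$$
As $2\sqrt2/5<1/\sqrt2$, the second alternative is an equivalence relation on $G$. By separability it has countably many classes $G_a$. We ignore those of probability zero.

**Step 3: the orthonormal system.** Pick $x_a\in G_a$ with $\gamma^2(x_a)\le\mathbb E[\gamma^2(X)\mid G_a]$. The balls $B_a=\{y:\rho(x_a,y)<1/3\}$ are disjoint, and $\|s_{x_a}\mathbf 1_{B_a^c}\|\le3\gamma(x_a)<1$. Let $e_a$ be the normalization of $s_{x_a}\mathbf 1_{B_a}$. These functions have disjoint supports, so they are orthonormal.

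For $x\in G_a$, (16) bounds the sine of the angle between $s_x$ and $e_a$ by $\sqrt2\gamma(x)+(3+\sqrt2)\gamma(x_a)$. Let $\widetilde s_x$ be the nearer of $\pm e_a$. Its squared distance to $s_x$ is at most twice the squared sine. Since $3+2\sqrt2<6$, Minkowski's inequality gives
$$\mathbb E\big[\|s_X-\widetilde s_X\|^2\mathbf 1_{G_a}\big]\le72\,\mathbb E\big[\gamma^2(X)\mathbf 1_{G_a}\big].$$
Off $G$, put $\widetilde s_x=0$, which costs $1\le100\gamma^2(x)$. Summing, $\mathbb E\|s_X-\widetilde s_X\|^2\le100\Delta$. This proves (10).

**Step 4: comparison with PCA.** Let $\widetilde T$ be the total probability of all but the $d$ most likely classes. It is the optimal $d$-dimensional reconstruction error of $\widetilde s_X$, so $\sqrt{\widetilde T}\le\sqrt{T_1(d)}+10\sqrt\Delta$.

It is also the cost, for $\widetilde s_X$, of the at most $2d+1$ centres $0,\pm e_a$ given by those $d$ classes. Projecting these centres onto $\mathcal H$ does not increase their distance to $s_X$. Hence $\sqrt{Q(2d+1)}\le\sqrt{\widetilde T}+10\sqrt\Delta$. □

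## B Covering numbers

We use two published inequalities. Below, $g=(g_j)$ is a standard Gaussian vector.

**Theorem B.1 (dual Sudakov inequality; Pajor and Tomczak-Jaegermann, 1986).** *Let $\|\cdot\|_*$ be a seminorm on a finite-dimensional Euclidean space, and let $t>0$. The Euclidean unit ball contains a $t$-net of itself for $\|\cdot\|_*$ of cardinality at most $\exp\big(c\,(\mathbb E\|g\|_*)^2/t^2\big)$.*

**Theorem B.2 (Bandeira, Boedihardjo, and van Handel, 2023, Theorem 1.2 and (1.11)).** *Let $M_j$ be finitely many self-adjoint matrices of a common size at most $D$. Put $\sigma^2=\|\sum_jM_j^2\|_{op}$ and $v^2=\sup_{\|M\|_{\mathrm{HS}}\le1}\sum_j|\operatorname{tr}M_jM|^2$. Then*
$$\mathbb E\Big\|\sum_jg_jM_j\Big\|_{op}\le c\,\big(\sigma+v\log^{3/2}D\big).$$

**Corollary B.3.** *In the setting of Appendix A.1, let $\dim U\le D$ and $t>0$. Then $\mathcal S(U)$ has a $t$-net in $U$ of cardinality at most $\exp\big(c\,t^{-2}(\Gamma+\log^3D)\big)$.*

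*Proof.* Take $M_j=\Pi_UA_j\Pi_U$ for $j\in\mathcal J$, acting on $U$. Then $\sigma^2\le\Gamma$ by (11), and $v\le1$ because the $A_j$ are orthonormal. By the two theorems, $\mathcal B$ contains a $t/2$-net for the seminorm $w\mapsto\|\Pi_Uw\Pi_U\|_{op}$, of cardinality at most $\exp(c\,t^{-2}(\Gamma+\log^3D))$.

For each $w'$ in this net, apply Theorem B.1 on $U$ to the seminorm $f\mapsto\|\Pi_Uw'f\|$. Its Gaussian mean is at most $\|w'\|_{\mathrm{HS}}\le1$. This gives a $t/2$-net of the unit ball of $U$ with at most $\exp(c\,t^{-2})$ points $f'$. The vectors $\Pi_Uw'f'$ form the required net. □
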